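\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite,hyperref,parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\cost}{cost}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

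\title{Optimal Finite-Time Error Bounds for Resilient\\ Distributed Linear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast distributed linear stochastic approximation with Markovian noise can converge when up to $f$ agents are malicious. An algorithm must meet two requirements. Without an attack, all agents approach one deterministic point. Under any attack, the normal agents approach the convex hull of their own local equilibria. For every fixed or periodic directed graph, and for a broad class of time-varying ones, the best mean-square error after $T$ steps, over all algorithms, is shown to be of order $T^{-s/(s+1)}$ if $s<d$ and of order $1/T$ if $s=d$. Here $d$ is the dimension and $s$ is an explicit integer determined by the network. For a well-connected network of $N$ agents, $s$ is the largest $k\le d$ such that $N>f(d_1+1)\cdots(d_k+1)$ for all nonnegative integers with $d_1+\cdots+d_k\le d$. Thus $(d+1)f+1$ agents, the classical number for noiseless vector consensus, give only $T^{-1/2}$ when $d\ge2$, and about $d^2f/4$ agents are needed to do better. The main tool is a new Helly theorem with several length scales, whose sharp Helly numbers interpolate between $d+1$ and the number $2^d$ of Fefferman and Shvartsman. The paper also gives an algorithm that converges, with a finite-time bound, under attacks that never stop. The same exponents hold for distributed temporal difference learning.
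\end{abstract}

\section{Introduction}

Linear stochastic approximation underlies temporal difference (TD) learning \cite{tvr}, and its finite-time behavior is well understood for one agent \cite{sy} and for agents that interact through doubly stochastic matrices \cite{dmr}. Lin, Gupta and Liu \cite{lgl} extended this theory to time-varying row stochastic interaction. When the absolute probability sequence of the interaction matrices converges, they show that all agents approach a deterministic convex combination of the local equilibria, and they bound the mean-square error. One of their motivations is resilient consensus, which produces row stochastic matrices. They point out, however, that malicious agents can prevent the convergence on which the analysis rests. They suggest that a finite-time analysis may be meaningless under a persistent attack, and leave resilience as a future direction.

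This paper asks how much of their guarantee can be kept by \emph{any} algorithm that must also withstand $f$ malicious agents. The answer is a staircase of rates. For example, with $N$ agents on a complete graph and dimension $d=3$, the optimal mean-square error after $T$ steps has the following order.
\begin{center}
\begin{tabular}{c|c|c|c}
$N\le 4f$ & $4f<N\le 6f$ & $6f<N\le 8f$ & $N>8f$\\ \hline
\rule{0pt}{2.6ex}$1$ & $T^{-1/2}$ & $T^{-2/3}$ & $T^{-1}$
\end{tabular}
\end{center}
Each agent can estimate its own equilibrium at the rate $1/T$. The slower rates are the price of combining the estimates safely.

Resilient scalar consensus \cite{vtl,lzks} leads to optimization algorithms that approach the convex hull of the normal agents' minimizers \cite{sv,sg}. For noiseless vectors in a synchronous complete network, agreement in the convex hull of the normal inputs is possible exactly when $N>\max\{3,d+1\}f$ \cite{vg}; see \cite{mh,vg} for the asynchronous case. This count, which comes from the theorems of Helly and Tverberg, is the basis of resilient vector algorithms such as \cite{aslk,zlvl}. Weaker requirements than the convex hull are studied in \cite{xv,ms}. In reinforcement learning, convergence to a neighborhood is known for resilient TD learning \cite{wscl}, and exact convergence is known when links rather than agents are attacked \cite{lp}. To our knowledge, the optimal finite-time rate under the convex hull requirement has not been determined, and no intermediate exponent has been observed.

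{\bf Technical Innovation and Contributions \;}
A rule that combines noisy estimates must be insensitive to their errors, and it must stay near the convex hull of the normal inputs. We determine the trade-off between these two demands. The smallest distance from the hull that an $M$-Lipschitz rule can guarantee is of order $M^{-s}$ for $s<d$ (Theorem~\ref{thm:agg}). This gives the optimal rate on every network in our class (Theorem~\ref{thm:main}).

The two ends of the staircase rest on known geometry. The case $s=0$ is the simplex obstruction of \cite{vg,mh}. The case $s=d$ follows directly from the finiteness principle of Fefferman and Shvartsman \cite{fs}, which says that a Lipschitz selection of convex sets in $\R^d$ exists as soon as one exists on every $2^d$ points. The number $2^d$ is sharp \cite{shv}, and the principle gives no conclusion with fewer points. Our contribution is the range in between. We prove a Helly theorem for constraints with $k$ length scales and find its exact Helly number (Theorem~\ref{thm:helly}). It yields an optimal rule built from $s$ rounds of projection and averaging, as well as a sharp approximate finiteness principle for each number of points between $d+1$ and $2^d$ (Corollary~\ref{cor:fin}). Stability of centerpoints of moving points in the plane was studied in \cite{abggh}, where depth is approximated rather than distance.

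Finally, we show that persistent attacks do not rule out convergence or finite-time analysis (Theorem~\ref{thm:persist}), provided that a small failure probability is allowed. We also show that such a probability is unavoidable (Theorem~\ref{thm:zero}).

{\bf Notation \;}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\B$ for the closed unit ball of $\R^d$, and $\Pi_K$ for the nearest-point map onto a closed convex set $K$. A \emph{configuration} is a tuple $Y=(y^1,\ldots,y^n)$ of points of $\R^d$. Its norm is $\|Y\|=\max_i\|y^i\|$, and $\conv Y_S$ is the convex hull of $\{y^i:i\in S\}$. The Lipschitz constant of a map $\phi$ is $\Lip(\phi)$, and $\1$ is a vector of ones.

\section{Resilient Distributed Linear Stochastic Approximation}\label{sec:main}

The agents form the set $\cV=\{1,\ldots,N\}$. At time $t\ge0$ they exchange messages along the arcs of a directed graph $\G_t$, and each receiver knows which in-neighbor sent each message. Agent $i$ observes the pair $(A(X_t),b^i(X_t))\in\R^{d\times d}\times\R^d$, where $\{X_t\}$ is a Markov chain. We use the hypotheses on the data from \cite{sy,lgl}, in the following form.

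\begin{assumption}\label{as:data}
For all $x$ and $i$, $\|A(x)\|\le A_{\max}$ and $\|b^i(x)\|\le b_{\max}$. There are $A$ and $b^i$ such that for all $x$, $i$ and $t\ge1$,
\[
\|\E[A(X_t)\mid X_0=x]-A\|+\|\E[b^i(X_t)\mid X_0=x]-b^i\|\le c_0\varrho^t .
\]
The matrix $A$ is Hurwitz, and the solution of $A^\top P+PA=-I$ satisfies $\|P\|\le\gamma_{\max}$.
\end{assumption}

We fix $A_{\max}\ge1$, $\gamma_{\max}\ge1/2$, $b_{\max},c_0>0$ and $\varrho\in(0,1)$. An \emph{instance} is any data model satisfying Assumption~\ref{as:data} with these constants. The local equilibrium of agent $i$ is $\theta^{i*}=-A^{-1}b^i$. Its norm is at most $\theta_{\max}=2\gamma_{\max}b_{\max}$, since $\|v\|^2=-2v^\top PAv$ implies $\|A^{-1}\|\le2\gamma_{\max}$.

Fix $1\le f<N$. An unknown set $\cF$ of at most $f$ agents is \emph{malicious}, and the agents in $\cH=\cV\setminus\cF$ are \emph{normal}. As usual in the Byzantine model, malicious agents see the whole execution so far and may send arbitrary, conflicting messages. An \emph{attack} is a choice of $\cF$ and of a strategy for its members. The acceptable outputs are the points of
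\[
\cK_\cH=\conv\{\theta^{i*}:i\in\cH\}.
\]
These are the equilibria of the ODEs $\dot\theta=A\theta+\sum_{i\in\cH}\pi^ib^i$ with $\pi$ a stochastic vector. In other words, they are the limits in \cite{lgl} that give no weight to a malicious agent.

\begin{definition}\label{def:iso}
A nonempty set $S\subset\cV$ is isolable if it has at most $f$ in-neighbors outside $S$ in $\cup_{t\ge0}\G_t$. The least number of isolable sets with empty intersection is denoted by $\kappa$.
\end{definition}

\begin{assumption}\label{as:graph}
There is a positive integer $L$ with the following property. If a nonempty set has at most $f$ outside in-neighbors in $\cup_{k=t}^{t+L-1}\G_k$ for some $t$, then it is isolable.
\end{assumption}

\begin{remark}\label{rem:graph}
We call $L$ consecutive steps a window. Assumption~\ref{as:graph} holds for every fixed graph and every periodic graph sequence. It also holds if the union graph of each window stays strongly connected after the deletion of any $f$ or fewer vertices. In the latter case the isolable sets are those with at least $N-f$ members, and $\kappa=\lceil N/f\rceil$. In general, $2\le\kappa\le\lceil N/f\rceil$. \hfill$\Box$
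\end{remark}

An \emph{algorithm} is any rule by which each agent $i$ computes its messages, and an output $\theta^i_T$, from what it has observed and received before time $T$. Our lower bounds allow unlimited messages, shared randomness, and knowledge of $T$ and of the entire graph sequence. Our algorithms are deterministic. Their agents know the labels, $N$, $f$, $L$, the isolable sets, and the constants of Assumption~\ref{as:data}.

\begin{definition}\label{def:err}
The error of an algorithm at time $T$ is the infimum of the numbers $r$ for which both of the following hold for every instance.
\begin{enumerate}
\item[(i)] If $\cF=\emptyset$, there is a deterministic point $\theta^*$ with $\E[\|\theta^i_T-\theta^*\|^2]\le r$ for all $i\in\cV$.
\item[(ii)] Under every attack, $\E[\dist(\theta^i_T,\cK_\cH)^2]\le r$ for all $i\in\cH$.
\end{enumerate}
The infimum of the error over all algorithms is denoted by $\Err_T$.
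\end{definition}

Requirement (i) is the type of bound proved in \cite{lgl}, and (ii) is resilience. The point $\theta^*$ may depend on the instance, the algorithm and $T$. Appendix~\ref{app:disc} discusses the definition, including agreement under attack.

For integers $k,q\ge0$, let
\[
h_k(q)=\max\Big\{\prod_{j=1}^k(d_j+1):\ d_j\in\{0,1,2,\ldots\},\ d_1+\cdots+d_k\le q\Big\}.
\]
Then $1=h_0(d)<h_1(d)<\cdots<h_d(d)=2^d$, with $h_1(d)=d+1$ and $h_2(d)=\lfloor(d+2)^2/4\rfloor$. Define
\begin{equation}\label{eq:s}
s=\max\{k\in\{0,\ldots,d\}:h_k(d)<\kappa\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:data} and \ref{as:graph} hold. There are positive constants $c$ and $C$, independent of $T$, such that for all $T\ge1$,
\[
cT^{-\nu}\le\Err_T\le CT^{-\nu},\qquad
\nu=\begin{cases}s/(s+1),&s<d,\\ 1,&s=d.\end{cases}
\]
\end{theorem}

\begin{remark}
For $1\le s<d$, root-mean-square accuracy $\varepsilon$ takes on the order of $\varepsilon^{-2-2/s}$ steps. Since $h_k(d)\le(1+d/k)^k$, any fixed exponent below one is reached on a well-connected network with $N/f$ polynomial in $d$. For $d=10$ and $f=1$, the least numbers of agents giving $\nu=1/2$, $2/3$, $3/4$ and $1$ are $12$, $37$, $81$ and $1025$. \hfill$\Box$
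\end{remark}

The theorem comes from a deterministic trade-off. Let $\cS$ be a family of nonempty subsets of $\{1,\ldots,n\}$ with empty intersection. For a map $\phi:\B^n\to\R^d$, set
\[
\gap(\phi)=\sup\{\dist(\phi(Y),\conv Y_S):Y\in\B^n,\ S\in\cS\}.
\]

\begin{theorem}\label{thm:agg}
Let $\kappa$ be the least number of members of $\cS$ with empty intersection, and define $s$ by \eqref{eq:s}. If $s<d$, there are positive constants $c$ and $C$, depending only on $d$, such that for all $M\ge1$,
\[
cM^{-s}\le\inf\{\gap(\phi):\Lip(\phi)\le M\}\le CM^{-s}.
\]
\end{theorem}

The upper bound needs the following concept.

\begin{definition}\label{def:place}
Consider a rooted tree, possibly with infinite degrees, in which every branch ends in a leaf at depth $k$. Let $r_1\ge\cdots\ge r_k>0$, and let each leaf $a$ carry a nonempty compact convex set $K_a\subset\R^d$. A $\lambda$-placement for a set $J$ of leaves assigns a point $x_v\in\R^d$ to each node $v$ so that $x_a\in K_a$ for $a\in J$, and so that the point of each node at depth $j\ge1$ is within $\lambda r_j$ of the point of its parent.
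\end{definition}

\begin{theorem}\label{thm:helly}
For all $d,k\ge1$ there is $\Lambda=\Lambda(d,k)$ with the following property. If every set of at most $h_k(d)$ leaves has a $1$-placement, then the set of all leaves has a $\Lambda$-placement. For $k\le d$, the number $h_k(d)$ cannot be lowered.
\end{theorem}

We now construct the aggregation rule $\phi_M$ for $1\le s<d$. Let $\Lambda=\Lambda(d,s)$ and $\rho_j=M^{-j}$. For any configuration $Y$, let $\bar Y$ be obtained by projecting each point onto $\B$, and define
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma_s(Y)&=\bigcap_{S\in\cS}\big(\conv\bar Y_S+\Lambda\rho_s\B\big),\\
\Gamma_j(Y)&=\bigcap_{\|Y'-Y\|\le\rho_j}\big(\Gamma_{j+1}(Y')+\Lambda\rho_j\B\big),\qquad j=s-1,\ldots,1.
\end{aligned}
\end{equation}
Recursively refined convex sets of this kind are used in \cite{fil,fs}. Let $U$ be uniform on $\B^n$. Starting from $\phi^0=0$, set
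\begin{equation}\label{eq:cascade}
\psi^j(Y)=\Pi_{\Gamma_j(Y)}\phi^{j-1}(Y),\qquad \phi^j(Y)=\E[\psi^j(Y+\rho_jU)],\qquad j=1,\ldots,s,
\end{equation}
and let $\phi_M=\phi^s$. For $s=d$, we let $\phi_M$ be the map supplied by \cite{fs}; see Lemma~\ref{lem:cascade}.

\begin{remark}\label{rem:depth}
With more agents, the rule is simpler. Suppose that $\cS$ consists of the sets with at least $n-f$ members and that $n>(d+1)^kf$. Run \eqref{eq:cascade} for $k$ rounds with the Tukey depth regions
\[
\Gamma_j(Y)=\bigcap\{\conv\bar Y_S:|S|\ge n-(d+1)^{k-j}f\},
\]
which are nonempty by Helly's theorem. Let $x\in\Gamma_j(Y)$ and $\|Y'-Y\|\le\rho_j$. Given any $d+1$ index sets in the definition of $\Gamma_{j+1}$, the point $x$ is a convex combination of points of $\bar Y$ indexed by their intersection. The same combination of $\bar Y'$ is within $\rho_j$ of $x$. Helly's theorem therefore gives $x\in\Gamma_{j+1}(Y')+\rho_j\B$. The proof of Lemma~\ref{lem:cascade} then yields $\Lip(\phi^k)\le kndM$ and $\gap(\phi^k)\le M^{-k}$. \hfill$\Box$
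\end{remark}

The optimal algorithm for $s\ge1$ is as follows. Let $\cS$ be the family of inclusion-minimal isolable sets and $\cV_0$ their union. Construct $\phi_M$ for this family, with $M=T^{1/(2s+2)}$.
\begin{enumerate}
\item Until time $T_0=T-NL$, each agent $i$ runs
\begin{equation}\label{eq:local}
z^i_{t+1}=z^i_t+\alpha_t\big(A(X_t)z^i_t+b^i(X_t)\big),\qquad z^i_0=0,\qquad\alpha_t=\frac{4\gamma_{\max}}{t+1}.
\end{equation}
Its \emph{report} at time $t$ is $y^i_t=\Pi_\B(z^i_t/\theta_{\max})$.
\item For the last $NL$ steps, each agent sends a table with one entry per label and merges the tables that it receives into its own. Initially the table of agent $i$ contains only $y^i_{T_0}$. An entry is marked as a conflict, permanently, if the agent sees two different values for it, a value outside $\B$, or a conflict mark.
\item If the entries for $\cV_0$ are all filled and free of conflict, agent $i$ outputs $\theta_{\max}\phi_M(Y)$, where $Y$ consists of these entries. Otherwise it outputs $\theta_{\max}y^i_{T_0}$.
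\end{enumerate}

{\bf Technical Challenge and Proof Sketch \;}
The algorithm has error of order $M^2/T+M^{-2s}$ (Lemmas~\ref{lem:cascade}, \ref{lem:local} and \ref{lem:relay}), and our choice of $M$ balances the two terms. Conversely, the mean output of any algorithm with error $r$ is an $O(\sqrt{rT})$-Lipschitz function of the local equilibria, and its gap is $O(\sqrt r)$. Splitting groups of agents into simplices at $s+1$ successive scales shows that both cannot be small (Lemma~\ref{lem:split}). The main difficulty is to show that the sets \eqref{eq:Gamma} are nonempty exactly where this splitting stops working. Applying Helly's theorem at each scale costs a factor $d+1$ each time. The sharp count requires the $d$ dimensions to be shared among the scales. Lemma~\ref{lem:thin} achieves this in the dual problem: a direction that is paid for at a fine scale can be corrected for free at every coarser scale.

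\section{Convergence under Persistent Attacks}\label{sec:persist}

Theorem~\ref{thm:main} concerns a given time $T$. We now turn to the infinite horizon, where malicious agents may try to keep the iterates moving forever. We use a stronger network condition, under which the normal agents can agree.

\begin{assumption}\label{as:strong}
$N>3f$, and the union graph of every window of length $L$ stays strongly connected after the deletion of any $2f$ or fewer vertices.
\end{assumption}

Under this assumption, the normal agents can agree within $D=(f+1)NL$ steps on a list of $N$ reports in which their own reports are unaltered (Lemma~\ref{lem:agree}). Each agent runs \eqref{eq:local} forever. Let $Y(k)\in\B^N$ be the agreed list of reports for time $2^k$. Fix $p\in(0,1)$ and put
\[
\varepsilon_k=(k+1)\sqrt{\frac{2NC_0}{p\,2^k}},\qquad\bar\varepsilon_k=\sum_{l>k}(\varepsilon_l+\varepsilon_{l-1}),
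\]
where $C_0$ is the constant of Lemma~\ref{lem:local}. The agents reject reports that move too far. They set $\hat Y(0)=Y(0)$ and
\begin{equation}\label{eq:filter}
\hat y^j(k)=\begin{cases}y^j(k),&\|y^j(k)-\hat y^j(k-1)\|\le\varepsilon_k+\varepsilon_{k-1},\\ \hat y^j(k-1),&\text{otherwise.}\end{cases}
\end{equation}
At time $t$ every normal agent outputs $\theta_t=\theta_{\max}x_k$, where $k$ is the largest integer with $2^k+D\le t$ and $x_k$ is specified below. If there is no such $k\ge0$, the output is zero.

\begin{theorem}\label{thm:persist}
Suppose that Assumptions~\ref{as:data} and \ref{as:strong} hold and that $N>(d+1)f$. With either rule below, and under every attack, $\theta_t$ converges on every sample path to a limit $\theta_\infty$.

{\rm\bf 1) Finite-time bound:} Let $M\ge1$ and $x_k=\phi_M(\hat Y(k))$. On every sample path,
\[
\|\theta_t-\theta_\infty\|^2\le\frac{CM^2\log^2t}{p\,t}\qquad\text{for all }t\ge2 .
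\]
With probability at least $1-p$, $\dist(\theta_\infty,\cK_\cH)$ is at most $CM^{-s}$ if $s<d$ and is zero if $s=d$. On the same event, $\theta_\infty$ equals a deterministic point when $\cF=\emptyset$. The constant $C$ does not depend on $t$, $p$, $M$, the instance or the attack.

{\rm\bf 2) Exact limit:} Let $x_k$ be the point of least norm in $\bigcap_{|S|=N-f}(\conv\hat Y_S(k)+\bar\varepsilon_k\B)$. Then $\theta_\infty\in\cK_\cH$ with probability at least $1-p$.
\end{theorem}

The failure probability cannot be removed from a finite-time bound, however many agents there are. Let $\sigma=b_{\max}/(2\sqrt d)$.

\begin{theorem}\label{thm:zero}
For no graph sequence is there an algorithm with both of the following properties.
\begin{enumerate}
\item[(a)] There is a sequence $\delta_t\to0$ such that, for every instance and attack, the normal agents' outputs converge almost surely to a common limit $\theta_\infty$, and $\E[\min\{1,\|\theta^i_t-\theta_\infty\|\}]\le\delta_t$ for $i\in\cH$.
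\item[(b)] For every instance, if $\cF=\emptyset$, then $\dist(\theta_\infty,\cK_\cV)\le\sigma/2$ almost surely.
\end{enumerate}
\end{theorem}

{\bf Proof Sketch and Technical Challenge \;}
The filter \eqref{eq:filter} makes every sequence of reports converge at a prescribed speed, and it is unlikely ever to reject a normal report. The Lipschitz bound for $\phi_M$ passes this speed on to the output. For Theorem~\ref{thm:zero}, the agents change their data one at a time, at widely separated moments. Each change could be the act of one malicious agent, so it hardly moves the limit. After all have changed, the data could also come from a different instance with no attack.

\section{Concluding Remarks}

We have found the optimal dependence on time of the error of resilient distributed linear stochastic approximation. The exponent depends on the network only through $\kappa$. The results have two limitations. First, the constants are not optimized in $N$ or $d$, and our bound on $\Lambda$ is very large. Second, we do not claim that the rule \eqref{eq:cascade} or the agreement protocol is computationally efficient. Efficient rules at the sharp thresholds remain to be found. Another open problem is the case of agent-dependent matrices $A^i$, where the equilibria of convex combinations of the dynamics need not form a convex set.

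\appendix

\section{List of Constants}

The constants $\theta_{\max}=2\gamma_{\max}b_{\max}$, $\sigma=b_{\max}/(2\sqrt d)$ and $D=(f+1)NL$ are explicit. The constant $C_0$ depends only on the constants of Assumption~\ref{as:data}, and $\Lambda(d,k)$ only on $d$ and $k$. We put $C_1=snd(1+s\Lambda)$ if $1\le s<d$, and $C_1=\gamma(d)$, the constant of Lemma~\ref{lem:fs}, if $s=d$. In Theorems~\ref{thm:main} and \ref{thm:persist}, $c$ and $C$ depend only on $d$, $N$, $L$ and the constants of Assumption~\ref{as:data}. Within a proof, $C$ may change from line to line.

\section{Discussion on Definition~\ref{def:err}}\label{app:disc}

Each requirement is easy alone. A constant output satisfies (i) with $r=0$. Agents that ignore all messages satisfy (ii) with $r=O(1/T)$. Requirement (i) says that the agents estimate a common quantity, so that two runs on the same instance give nearly the same answer.

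Definition~\ref{def:err} does not ask the normal agents to agree during an attack. This makes the lower bound stronger and lets us treat networks on which agreement is impossible. Where noiseless agreement is possible, it can be added without changing the rate. Indeed, suppose that some protocol lets the normal agents agree, in a bounded number of steps, on a point in the convex hull of their inputs. Apply it to the outputs of our algorithm. Without an attack these outputs are equal and are left unchanged. Under an attack, the result is no farther from $\cK_\cH$ than the farthest normal input, so the error grows by at most a factor $N$. By Lemma~\ref{lem:agree} and Helly's theorem, such a protocol exists under Assumption~\ref{as:strong} when $N>(d+1)f$, as in \cite{vg}.

\section{Distributed TD Learning}

Consider TD(0) with linearly independent features on a finite, irreducible and aperiodic Markov chain, with bounded private rewards. It satisfies Assumption~\ref{as:data} for suitable constants \cite{tvr,sy}, so our upper bounds apply. The set $\cK_\cH$ consists of the TD fixed points for convex combinations of the normal agents' rewards.

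The lower bound of Theorem~\ref{thm:main} already holds for tabular TD(0). Let the states $l_t$ be independent and uniform on $\{1,\ldots,d\}$, and let $\gamma\in(0,1)$ be the discount factor. Given $Y\in\B^N$ and the states, let the rewards $R^i_t\in\{-1,1\}$ be independent, with mean equal to half of coordinate $l_t$ of $y^i$. With $e_l$ the coordinate vectors,
\[
A(X_t)=e_{l_t}(\gamma e_{l_{t+1}}-e_{l_t})^\top,\qquad b^i(X_t)=R^i_te_{l_t},\qquad
y^i=2\Big(I-\frac\gamma d\1\1^\top\Big)\theta^{i*}.
\]
The last matrix is invertible and has norm at most $2$. The proof in Appendix~\ref{app:main} applies with this matrix in place of the factor $1/\sigma$. The Fisher information bound is unchanged, and the malicious agents use the observed states in their simulation.

\section{Analysis and Proofs}

\subsection{The Helly Theorem with Several Scales}

In a tree of depth $k$, the \emph{height} of a node at depth $j$ is $k-j$. We write $\cA_v$ for the set of leaves in the subtree of $v$.

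\begin{lemma}\label{lem:thin}
Consider a tree of depth $k$ with $n>h_k(d)$ leaves, $n$ finite, and vectors $\xi_a\in\R^d$ at the leaves. For real weights $\omega=(\omega_a)$, let $\Phi_v(\omega)=\sum_{a\in\cA_v}\omega_a\xi_a$. Let $0<\beta_1\le\cdots\le\beta_k$. Suppose that $\Phi_{\rm root}(\1)=0$ and that $\|\Phi_v(\1)\|\le\beta_j$ at each depth $j\ge1$. Then there is $\omega$, with one entry equal to $1$ and another equal to $0$, such that
\[
\Phi_{\rm root}(\omega)=0,\qquad\|\omega\|_\infty\le C,\qquad\|\Phi_v(\omega)\|\le C\beta_j\ \text{ at each depth }j\ge1,
\]
where $C$ depends only on $d$, $k$ and $n$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:thin}:}
Fix $\beta_0\in(0,\beta_1]$. All constants below depend only on $d$, $k$ and $n$. For $\omega\in\R^{\cA_v}$, let $|\omega|_v$ be the maximum of $\|\omega\|_\infty$ and of the numbers $\|\Phi_{v'}(\omega)\|/\beta_{{\rm depth}(v')}$ over all nodes $v'$ in the subtree of $v$, including $v$. This is a norm, and $|\1|_v\le1$.

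We claim that each node $v$, of depth $j$ and height $m$, has a nonempty set $\cR_v\subset\cA_v$ and a subspace $W_v\subset\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] $|\cA_v|\le|\cR_v|\,h_m(\dim W_v)$.
\item[(b)] There is a linear map $E_v:\R^{\cR_v}\to\R^{\cA_v}$ such that $E_vy$ equals $y$ on $\cR_v$, $E_v\1=\1$, and $|E_vy|_v\le C\|y\|_\infty$.
\item[(c)] There is a linear map $Z_v:W_v\to\R^{\cA_v}$ such that $Z_vw$ vanishes on $\cR_v$, $\Phi_v(Z_vw)=w$, and $|Z_vw|_v\le C\|w\|/\beta_j$.
\end{enumerate}
Thus the weights on $\cR_v$ can be prescribed freely, and the sum $\Phi_v$ can be corrected in the directions $W_v$ without changing them.

For a leaf, take $\cR_v=\{v\}$ and $W_v=\{0\}$. Now suppose that the claim holds for the children of $v$. Let $\cR$ be the union of their sets, and let $E:\R^\cR\to\R^{\cA_v}$ be the direct sum of their maps in (b). Choose a child whose subspace $W$ has the largest dimension, and let $Z$ be its map in (c), extended by zero to $\cA_v$. Write $|\omega|'$ for the maximum of the children's norms of the restrictions of $\omega$. Define
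\[
\tilde Ey=Ey-Z\,\Pi_W\Phi_v(Ey),\qquad\Psi y=\Phi_v(\tilde Ey)=\Pi_{W^\perp}\Phi_v(Ey).
\]
Then $\tilde Ey$ equals $y$ on $\cR$. We have $\|\Phi_v(Ey)\|\le C\beta_{j+1}\|y\|_\infty$ by (b), and $|Zw|'\le C\|w\|/\beta_{j+1}$ by (c). Together with $E\1=\1$, these give
\begin{equation}\label{eq:tilde}
|\tilde Ey|'\le C\|y\|_\infty,\qquad\|\Psi\1\|\le\beta_j .
\end{equation}

Let $\{u_q\}$ be an orthonormal basis of $W^\perp$. Consider the following linear functionals on $\R^\cR$: the coordinates $y\mapsto y_a$, and
\[
\ell_q(y)=\frac{u_q^\top\Psi y}{(d+1)\beta_j}.
\]
As in Auerbach's lemma, choose $|\cR|$ of them whose determinant has the largest absolute value. It is nonzero because the coordinates are available. Let the chosen functionals be the coordinates indexed by $\cR_v$ and the $\ell_q$ with $q\in Q$. Let $y^{(a)}$, $a\in\cR_v$, and $y^{(q)}$, $q\in Q$, be the dual basis. By Cramer's rule and maximality, every functional in the list has absolute value at most one on every dual basis vector $y$. Hence $\|y\|_\infty\le1$ and $\|\Psi y\|\le C\beta_j$. With \eqref{eq:tilde}, this gives
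\begin{equation}\label{eq:dual}
|\tilde Ey|_v\le C\quad\text{for every dual basis vector }y.
\end{equation}
The set $\cR_v$ is nonempty. Otherwise $\1=\sum_{q\in Q}\ell_q(\1)y^{(q)}$, and \eqref{eq:tilde} would give $\|\1\|_\infty\le d/(d+1)$.

To prove (b), fix $a_0\in\cR_v$. Let $E_v$ send the coordinate vector of $a\ne a_0$ to $\tilde Ey^{(a)}$, and that of $a_0$ to $\1-\sum_{a\in\cR_v\setminus\{a_0\}}\tilde Ey^{(a)}$. The required properties follow from \eqref{eq:dual} and $|\1|_v\le1$.

To prove (c), let $w_q=\Psi y^{(q)}\in W^\perp$. For $q,q'\in Q$, the number $u_{q'}^\top w_q$ is $(d+1)\beta_j$ if $q=q'$ and zero otherwise. So $W_v=W\oplus{\rm span}\{w_q:q\in Q\}$ has dimension $\dim W+|Q|$. If $w=w'+\sum_qc_qw_q$ with $w'\in W$, then $\|w'\|\le\|w\|$ and $|c_q|\le\|w\|/\beta_j$. Set
\[
Z_vw=Zw'+\sum_{q\in Q}c_q\tilde Ey^{(q)}.
\]
This vector vanishes on $\cR_v$, and $\Phi_v(Z_vw)=w$. Since $\beta_j\le\beta_{j+1}$, we have $|Zw'|_v\le C\|w'\|/\beta_j$. The remaining terms are bounded by \eqref{eq:dual}.

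To prove (a), use $|\cR|=|\cR_v|+|Q|\le|\cR_v|(1+|Q|)$ to get
\[
|\cA_v|\le|\cR|\,h_{m-1}(\dim W)\le|\cR_v|(1+|Q|)\,h_{m-1}(\dim W)\le|\cR_v|\,h_m(\dim W_v).
\]
This proves the claim.

Since $n>h_k(d)$, property (a) shows that $\cR_{\rm root}$ contains two distinct leaves $a$ and $a'$. Property (b) gives $\omega$ with $\omega_a=1$, $\omega_{a'}=0$ and $|\omega|_{\rm root}\le C$. In particular, $\|\Phi_{\rm root}(\omega)\|\le C\beta_0$. Let $\beta_0\to0$ along a sequence on which $(a,a')$ is constant and $\omega$ converges. The limit has the stated properties. \done

{\bf Proof of Theorem~\ref{thm:helly}:}
We first reduce to at most $(d+1)^k$ leaves. Fix $\lambda$. For a set $J$ of leaves, let $K_a(J)=K_a$ if $a\in J$ and $K_a(J)=\R^d$ for the other leaves. For any other node $v$, let
\[
K_v(J)=\bigcap_{v'\text{ child of }v}\big(K_{v'}(J)+\lambda r_{{\rm depth}(v')}\B\big).
\]
These sets are closed and convex, and $J$ has a $\lambda$-placement if and only if $K_{\rm root}(J)\ne\emptyset$. Write $K_v$ for the compact set obtained when $J$ contains all leaves.

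We show by induction on the height $m$ of $v$ that a closed convex set $H$ disjoint from $K_v$ is disjoint from some $K_v(J)$ with $|J|\le(d+1)^m$. This is clear for $m=0$. For $m\ge1$, Helly's theorem gives at most $d+1$ children $v_l$ with $H\cap\bigcap_l(K_{v_l}+\lambda r\B)=\emptyset$, where $r$ is the radius at their depth. So $K_{v_1}$ is disjoint from the closed convex set
\[
\Big(H\cap\bigcap_{l\ne1}(K_{v_l}+\lambda r\B)\Big)+\lambda r\B .
\]
By induction we can replace $K_{v_1}$ with some $K_{v_1}(J_1)$, $|J_1|\le(d+1)^{m-1}$, and keep the intersection empty. Do the same for the other children in turn and take $J=\cup_lJ_l$. With $H=\R^d$ at the root, this shows that it suffices to treat trees with at most $(d+1)^k$ leaves.

For such a tree, call $\xi=(\xi_a)$ \emph{balanced} if $\sum_a\xi_a=0$. Put $\xi_v=\sum_{a\in\cA_v}\xi_a$ and
\[
G(\xi)=\sum_a\min_{x\in K_a}\xi_a^\top x,\qquad\cost(\xi)=\sum_{v\ne{\rm root}}r_{{\rm depth}(v)}\|\xi_v\| .
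\]
A set $J$ has a $\lambda$-placement if and only if
\begin{equation}\label{eq:sep}
G(\xi)\le\lambda\cost(\xi)\quad\text{for all balanced $\xi$ supported on $J$.}
\end{equation}
To see this, consider the tuples $(x_a)_{a\in J}$ that satisfy the distance constraints of Definition~\ref{def:place}. They form the sum of a subspace and a compact convex set. The identity
\[
\sum_a\xi_a^\top x_a=\xi_{\rm root}^\top x_{\rm root}+\sum_{v\ne{\rm root}}\xi_v^\top(x_v-x_{{\rm parent}(v)})
\]
shows that the support function of this set is $\lambda\cost(\xi)$ for balanced $\xi$, and infinite otherwise. Strict separation from the compact set $\prod_{a\in J}K_a$ gives \eqref{eq:sep}.

We now find constants $\lambda_n$, depending only on $d$, $k$ and $n$, such that $G(\xi)\le\lambda_n\cost(\xi)$ for all balanced $\xi$ with at most $n$ nonzero entries. By hypothesis, $\lambda_n=1$ works for $n\le h_k(d)$. Suppose that $\xi$ has exactly $n>h_k(d)$ nonzero entries. Apply Lemma~\ref{lem:thin} to the subtree spanned by its support, with $\beta_j=\cost(\xi)/r_j$. On the support, set
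\[
\mu_a=\frac{\omega_a-\min\omega}{\max\omega-\min\omega}\in[0,1],\qquad\xi'_a=\mu_a\xi_a,\qquad\xi''_a=(1-\mu_a)\xi_a .
\]
Both $\xi'$ and $\xi''$ are balanced and have fewer than $n$ nonzero entries. The denominator is at least one, so $\|\xi'_v\|,\|\xi''_v\|\le2C\beta_j$ at depth $j$. Hence each has cost at most $2Ckn\cost(\xi)$. Therefore
\[
G(\xi)=G(\xi')+G(\xi'')\le4Ckn\lambda_{n-1}\cost(\xi).
\]
By \eqref{eq:sep}, we may take $\Lambda=\lambda_{(d+1)^k}$. Sharpness of $h_k(d)$ is proved at the end of the next subsection. \done

\subsection{Aggregation Rules}

A \emph{selection} of a family of sets $K(a)$ is a map $g$ with $g(a)\in K(a)$ for all $a$.

\begin{lemma}\label{lem:fs}
{\rm(Theorem 1.2 in \cite{fs})}
Let $\mathcal M$ be a pseudometric space, and let $K(a)\subset\R^d$ be nonempty, compact and convex for each $a\in\mathcal M$. If every subset of at most $2^d$ points has a $\lambda$-Lipschitz selection, then $\mathcal M$ has a $\gamma(d)\lambda$-Lipschitz selection, where $\gamma(d)$ depends only on $d$.
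\end{lemma}

\begin{lemma}\label{lem:cascade}
If $1\le s<d$, then $\phi_M$ is well defined, $\Lip(\phi_M)\le C_1M$, and $\gap(\phi_M)\le C_1M^{-s}$. If $s=d$, there is a map $\phi_M$, independent of $M$, with $\Lip(\phi_M)\le C_1$ and $\gap(\phi_M)=0$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:cascade}:}
Let $s<d$ and fix $Y$. Build a tree of depth $s$ whose root carries $Y$. For $1\le j<s$, a node at depth $j-1$ has one child for each configuration within $\rho_j$ of its own. A node at depth $s-1$ carrying $Y'$ has one leaf for each $S\in\cS$. This leaf carries $Y'$ and the set $\conv\bar Y'_S$. Take $r_j=\rho_j$.

Since $h_s(d)<\kappa$, the index sets of any $h_s(d)$ leaves share an index $i$. Assigning to each node the $i$th point of its projected configuration gives a $1$-placement for these leaves. By Theorem~\ref{thm:helly}, the whole tree has a $\Lambda$-placement, and its root point lies in $\Gamma_1(Y)$. As $\Gamma_j(Y)\subset\Gamma_{j+1}(Y)+\Lambda\rho_j\B$, all the sets \eqref{eq:Gamma} are nonempty and lie in $(1+s\Lambda)\B$. By induction they are convex and have closed graphs as functions of $Y$. So the projections in \eqref{eq:cascade} are measurable.

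For $j<s$, \eqref{eq:Gamma} gives $\psi^j(Y+\rho_jU)\in\Gamma_{j+1}(Y)+\Lambda\rho_j\B$. By convexity, $\phi^j(Y)$ lies in the same set. It follows that $g^j=\psi^j-\phi^{j-1}$ satisfies
\[
\sup_Y\|g^j(Y)\|\le(1+s\Lambda)\rho_{j-1},\qquad j=1,\ldots,s .
\]
Two balls of radius $\rho$ in configuration space, with centers at distance $\delta\le2\rho$, contain a common ball of radius $\rho-\delta/2$. Hence the total variation distance between their uniform laws is at most $nd\delta/(2\rho)$, a bound that also holds trivially for $\delta>2\rho$. Writing $\phi^j(Y)=\E[\phi^{j-1}(Y+\rho_jU)]+\E[g^j(Y+\rho_jU)]$, we obtain
\[
\Lip(\phi^j)\le\Lip(\phi^{j-1})+nd(1+s\Lambda)\rho_{j-1}/\rho_j .
\]
Thus $\Lip(\phi^s)\le C_1M$. For $Y\in\B^n$ and $S\in\cS$, we have $\psi^s(Y+\rho_sU)\in\conv Y_S+(1+\Lambda)\rho_s\B$. Averaging proves the bound on the gap.

If $s=d$, apply Lemma~\ref{lem:fs} to the pairs $(Y,S)$, with pseudodistance $\|Y-Y'\|$ and sets $\conv Y_S$. Any $2^d$ pairs share an index $i$, and $y^i$ is a $1$-Lipschitz selection on them. The resulting selection does not depend on $S$, because pairs with the same $Y$ are at distance zero. \done

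\begin{corollary}\label{cor:fin}
In the setting of Lemma~\ref{lem:fs}, suppose that all $K(a)$ lie in $\B$, and that every subset of at most $h_k(d)$ points has a $1$-Lipschitz selection, where $1\le k\le d$. For every $M\ge1$ there is a $CM$-Lipschitz map $g$ with $\dist(g(a),K(a))\le CM^{-k}$ for all $a$, where $C$ depends only on $d$.
\end{corollary}

{\bf Proof of Corollary~\ref{cor:fin}:}
By Lemma~\ref{lem:fs}, applied to the sets $K(a)+CM^{-k}\B$, we may assume that $|\mathcal M|\le2^d$. For $0\le j<k$, let the nodes at depth $j$ be the components of the graph that joins points at distance at most $M^{-j-1}$. Let the points themselves be the leaves. In this forest, a node at depth $j-1$ has diameter at most $r_j=2^dM^{-j}$.

A $1$-Lipschitz selection on a nonempty set $J$ of leaves of one tree gives a $1$-placement for $J$. Indeed, each node can use the value at a member of $J$ that it contains, or its parent's point if it contains none. So each tree has a $\Lambda$-placement. Let $g(a)$ be the point of the parent of $a$. Then $\dist(g(a),K(a))\le\Lambda r_k$.

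Points with the same parent have the same value. If $a$ and $a'$ are first separated at depth $j<k$, their distance exceeds $M^{-j-1}$. In that case $\|g(a)-g(a')\|$ is at most $2k\Lambda r_j$ for $j\ge1$, and at most $2+2\Lambda r_k$ for $j=0$. Hence $g$ is $CM$-Lipschitz. \done

\begin{lemma}\label{lem:split}
If $s<d$, $M\ge1$ and $\Lip(\phi)\le M$, then $\gap(\phi)\ge c(d)M^{-s}$, where $c(d)>0$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:split}:}
Choose $S_1,\ldots,S_\kappa\in\cS$ with empty intersection. Give each index $i$ a \emph{class} $\chi(i)$ such that $i\notin S_{\chi(i)}$. By \eqref{eq:s}, there are $d_1,\ldots,d_{s+1}$ with sum at most $d$ and $\kappa\le\prod_j(d_j+1)\le2^d$. Choose distinct coordinate vectors $e_{j,a}$, $1\le a\le d_j$. Put $\eta=2^{-d-1}d^{-3/2}$ and $\delta_j=\frac12(\eta/M)^{j-1}$.

We construct configurations $Y_j$, sets of classes $I_j$, and affine functions $\ell_j$ on $\R^d$. The function $\ell_j$ will depend only on the first $j$ blocks of coordinates. At the $i$th point of $Y_j$, it will equal one if $\chi(i)\in I_j$ and zero otherwise. Start with $Y_0=0$, $I_0=\{1,\ldots,\kappa\}$ and $\ell_0=1$.

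At step $j$, split $I_{j-1}$ as evenly as possible into parts $J_0,\ldots,J_{d_j}$, allowing empty parts. Obtain $Y_j$ from $Y_{j-1}$ by adding $\delta_je_{j,a}$ to each point whose class is in $J_a$, $a\ge1$. All points stay in $\B$. Define
\[
\mu_a(x)=e_{j,a}^\top x/\delta_j\quad(a\ge1),\qquad\mu_0=\ell_{j-1}-\sum_{a\ge1}\mu_a .
\]
On the points of $Y_j$, $\mu_a$ is the indicator of the classes in $J_a$. Choose $a$ to maximize $\mu_a(\phi(Y_j))$, and set $I_j=J_a$ and $\ell_j=\mu_a$.

Every coefficient of $\ell_j$ has absolute value at most $1/\delta_j$, so $\Lip(\ell_j)\le\sqrt d/\delta_j$. Also $\|\phi(Y_j)-\phi(Y_{j-1})\|\le M\delta_j$. Since the $\mu_a$ sum to $\ell_{j-1}$,
\[
\ell_j(\phi(Y_j))\ge\frac{\ell_{j-1}(\phi(Y_j))}{d_j+1}\ge\frac{\ell_{j-1}(\phi(Y_{j-1}))}{d_j+1}-\sqrt d\,\eta .
\]
After $s+1\le d$ steps, $\ell_{s+1}(\phi(Y_{s+1}))\ge2^{-d}-d^{3/2}\eta=2^{-d-1}$.

The even splitting gives $|I_{s+1}|\le1$, say $I_{s+1}\subset\{m\}$. No index in $S_m$ has class $m$, so $\ell_{s+1}$ vanishes on the convex hull of the points of $Y_{s+1}$ indexed by $S_m$. Therefore $\gap(\phi)\ge2^{-d-1}\delta_{s+1}/\sqrt d\ge c(d)M^{-s}$. \done

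{\bf Proof of Theorem~\ref{thm:agg}:}
Lemma~\ref{lem:split} is the lower bound. The map $\phi=0$ gives the upper bound if $s=0$ or if $M$ is below a constant. Otherwise, after dividing $M$ by a constant, Lemma~\ref{lem:cascade} gives the upper bound with a constant depending on $n$ and $d$. Corollary~\ref{cor:fin}, applied to the pairs $(Y,S)$ with $k=s$, gives it with a constant depending only on $d$. \done

We can now finish the proof of Theorem~\ref{thm:helly}. Let $1\le k\le d$ and $n=h_k(d)$, and let $\cS$ consist of the complements of singletons. Then $\kappa=n$ and $s=k-1$. If Theorem~\ref{thm:helly} held with $h_k(d)-1$ in place of $h_k(d)$, the proof of Lemma~\ref{lem:cascade} with $k$ rounds would give $O(M)$-Lipschitz maps with gap $O(M^{-k})$. This contradicts Lemma~\ref{lem:split}. The same example shows that $h_k(d)$ is sharp in Corollary~\ref{cor:fin}.

\subsection{Resilient Stochastic Approximation}\label{app:main}

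The next lemma is standard. We include a proof by the Poisson equation method \cite{bmp}.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:data}, every normal agent satisfies $\E[\|y^i_t-\theta^{i*}/\theta_{\max}\|^2]\le C_0/t$ for all $t\ge1$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:local}:}
Let $\Delta_t=z^i_t-\theta^{i*}$ and $g(x,\Delta)=(A(x)-A)(\Delta+\theta^{i*})+b^i(x)-b^i$. Then $\Delta_{t+1}=\Delta_t+\alpha_t(A\Delta_t+g(X_t,\Delta_t))$. The function $\hat g(x,\Delta)=\sum_{k\ge0}\E[g(X_k,\Delta)\mid X_0=x]$ is affine in $\Delta$ with bounded coefficients, and
\[
\E[\hat g(X_{t+1},\Delta)\mid X_t]=\hat g(X_t,\Delta)-g(X_t,\Delta).
\]
Put $V_t=\Delta_t^\top P\Delta_t+2\alpha_t\Delta_t^\top P\hat g(X_t,\Delta_t)$. Note that $\Delta_{t+1}$ is determined by $X_0,\ldots,X_t$. Using $\|\Delta_{t+1}-\Delta_t\|\le C\alpha_t(1+\|\Delta_t\|)$ and $|\alpha_{t+1}-\alpha_t|\le C\alpha_t^2$, we find that the first-order terms in $g$ cancel, so that
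\[
\E[V_{t+1}\mid X_0,\ldots,X_t]\le V_t-\alpha_t\|\Delta_t\|^2+C\alpha_t^2(1+\|\Delta_t\|^2).
\]
Moreover, $|V_t-\Delta_t^\top P\Delta_t|\le C\alpha_t(1+\|\Delta_t\|^2)$, and the eigenvalues of $P$ lie in $[1/(2A_{\max}),\gamma_{\max}]$. Hence, for $t$ beyond a constant $t_0$,
\[
\E[V_{t+1}]\le\Big(1-\frac{2}{t+1}\Big)\E[V_t]+\frac C{(t+1)^2},\qquad\E[\|\Delta_t\|^2]\le4A_{\max}\E[V_t]+\frac Ct .
\]
For $t\le t_0$, $\Delta_t$ is bounded deterministically. Induction gives $\E[V_t]\le C/t$, and so $\E[\|\Delta_t\|^2]\le C/t$. Projection onto $\B$ does not increase the distance to $\theta^{i*}/\theta_{\max}$. \done

\begin{lemma}\label{lem:relay}
Suppose that Assumption~\ref{as:graph} holds and $\kappa\ge3$. For each normal agent $i$, there is a minimal isolable set $S\subset\cH$ such that, at time $T$, its entry for each $j\in S$ is either $y^j_{T_0}$ or a conflict. If $\cF=\emptyset$, its entry for each $j\in\cV_0$ is $y^j_{T_0}$.
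\end{lemma}

{\bf Proof of Lemma~\ref{lem:relay}:}
Divide the last $NL$ steps into $N$ windows, numbered backward in time. Let $Q_0=\{i\}$, and obtain $Q_k$ by adding to $Q_{k-1}$ its normal in-neighbors in window $k$. The initial entry of each member of $Q_k$ is passed to $i$ through normal agents, so it arrives unchanged or as a conflict. For some $k\le N$ we have $Q_k=Q_{k-1}$; call this set $Q$. All its outside in-neighbors in window $k$ are malicious. By Assumption~\ref{as:graph}, $Q$ is isolable, which proves the first claim.

If $\cF=\emptyset$, there are no conflicts, and $Q$ has no outside in-neighbor in window $k$. Let $S$ be any minimal isolable set. Since $\kappa\ge3$, $S\cap Q$ is nonempty. Its outside in-neighbors in window $k$ lie in $Q\setminus S$, so they are outside in-neighbors of $S$. Hence $S\cap Q$ is isolable, and minimality gives $S\subset Q$. \done

{\bf Proof of Theorem~\ref{thm:main}:}
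\emph{Upper bound.} If $s=0$ or $T\le2NL$, the output zero suffices. Otherwise $\kappa\ge3$, and we use the algorithm of Section~\ref{sec:main}. Passing to minimal isolable sets does not change $\kappa$. Let $\zeta=\max_{j\in\cH}\|y^j_{T_0}-\theta^{j*}/\theta_{\max}\|$. By Lemma~\ref{lem:local}, $\E[\zeta^2]\le2NC_0/T$.

If $\cF=\emptyset$, put $\theta^*=\theta_{\max}\phi_M((\theta^{j*}/\theta_{\max})_{j\in\cV_0})$. Lemmas~\ref{lem:cascade} and \ref{lem:relay} give
\[
\|\theta^i_T-\theta^*\|\le\theta_{\max}\Lip(\phi_M)\,\zeta .
\]
Under any attack, agent $i$ either outputs its own estimate or applies $\phi_M$ to a configuration that is correct on some $S\in\cS$ with $S\subset\cH$. In both cases,
\[
\dist(\theta^i_T,\cK_\cH)\le\theta_{\max}(\gap(\phi_M)+\zeta).
\]
For $s<d$, the error is at most $C(M^2/T+M^{-2s})=2CT^{-s/(s+1)}$. For $s=d$, it is at most $C/T$.

\emph{Lower bound.} For $Y\in\B^N$, define an instance as follows. The $X_t=(X^1_t,\ldots,X^N_t)$ are i.i.d., with independent coordinates in $\{-1,1\}$ and $\E[X^i_t]=y^i/2$. Let $A(X_t)=-I$ and $b^i(X_t)=2\sigma X^i_t$. Then Assumption~\ref{as:data} holds and $\theta^{i*}=\sigma y^i$.

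Suppose that an algorithm satisfies (i) and (ii) of Definition~\ref{def:err} with a number $r$. Let $\phi(Y)=\E_Y[\theta^1_T]/\sigma$, computed without an attack. By (i), $\E_Y[\|\theta^1_T-\sigma\phi(Y)\|^2]\le r$. The data before time $T$ take finitely many values, so $\phi$ is differentiable. In a direction $Y'$, the score $\Sigma$ (the derivative of the log-likelihood) has mean zero. Each of the $TNd$ signs has mean at most $1/2$ in absolute value, so $\E_Y[\Sigma^2]\le TN\|Y'\|^2/3$. The derivative of $\sigma\phi$ in this direction is $\E_Y[(\theta^1_T-\sigma\phi(Y))\Sigma]$. The Cauchy--Schwarz inequality, as in the Cram\'er--Rao bound, gives
\begin{equation}\label{eq:lip}
\Lip(\phi)\le\sqrt{NTr}/\sigma .
\end{equation}

Next let $S$ be isolable, let $i\in S$, and let $\cF$ be the set of outside in-neighbors of $S$. Consider the instance in which the parameters in $S$ are those of $Y$ and all the others equal $y^i$. For it, $\cK_\cH=\sigma\conv Y_S$. Let the malicious agents simulate all agents outside $S$, with fresh data drawn according to $Y$, and send into $S$ the messages that the simulation prescribes. Every arc entering $S$ starts in $\cF$. So $\theta^i_T$ has the same law as in instance $Y$ without an attack. By (ii) and convexity, $\E_Y[\theta^i_T]$ is within $\sqrt r$ of $\sigma\conv Y_S$. By (i), it is within $2\sqrt r$ of $\sigma\phi(Y)$. Thus, for the family of isolable sets,
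\begin{equation}\label{eq:gap}
\gap(\phi)\le3\sqrt r/\sigma .
\end{equation}

If $s<d$, Lemma~\ref{lem:split}, \eqref{eq:lip} and \eqref{eq:gap} give
\[
3\sqrt r/\sigma\ge c(d)\max\{1,\sqrt{NTr}/\sigma\}^{-s}.
\]
Hence $r\ge c'(d)\sigma^2(NT)^{-s/(s+1)}$ for some $c'(d)>0$. If $s=d$, compare the configurations $(u,\ldots,u)$ and $(-u,\ldots,-u)$ for a unit vector $u$. This gives $2\le2\gap(\phi)+2\Lip(\phi)\le8\sqrt{NTr}/\sigma$, so $r\ge\sigma^2/(16NT)$. \done

\subsection{Persistent Attacks}

The following lemma combines the relay method of \cite{dolev,mtd} with Byzantine agreement.

\begin{lemma}\label{lem:agree}
Under Assumption~\ref{as:strong}, the normal agents can agree within $D$ steps on a list in $\B^N$ whose entry for each normal agent is that agent's report.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:agree}:}
On a complete graph with $N>3f$, this takes $f+1$ rounds \cite{psl}; agreed entries outside $\B$ are replaced by zero. It suffices to simulate one round in $NL$ steps.

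To send a value $v$ to agent $i$, agent $j$ repeatedly transmits $(v,\emptyset)$. Any other agent that receives $(v',Q)$ from an in-neighbor $m$ records $(v',Q\cup\{m\})$ and keeps transmitting it. At the end, agent $i$ accepts $v'$ if, for every $Q'\subset\cV\setminus\{i,j\}$ with $|Q'|\le f$, it holds a pair $(v',Q)$ with $Q\cap Q'=\emptyset$. It uses a default value unless exactly one value is accepted.

Let $i$ and $j$ be normal. Every pair with a false value that is held by a normal agent names a malicious agent, so it fails the test for $Q'=\cF$. For any $Q'$, the graph without $\cF\cup Q'$ is strongly connected over each window. So $v$ reaches $i$ through this graph within $NL$ steps, and is accepted. \done

{\bf Proof of Theorem~\ref{thm:persist}:}
By Remark~\ref{rem:graph}, the minimal isolable sets are those of size $N-f$, and $s\ge1$. By Lemma~\ref{lem:agree}, all normal agents compute the same $\hat Y(k)$. By \eqref{eq:filter}, this sequence has a limit $\hat Y$ on every sample path, and
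\begin{equation}\label{eq:cauchy}
\|\hat Y(k)-\hat Y\|\le\bar\varepsilon_k\le C\varepsilon_k .
\end{equation}
Consider the event that $\|y^j(k)-\theta^{j*}/\theta_{\max}\|\le\varepsilon_k$ for all $j\in\cH$ and $k\ge0$. By Lemma~\ref{lem:local} and Markov's inequality, it fails with probability at most $\sum_{k\ge0}p/(2(k+1)^2)<p$. On this event no normal report is rejected, so $\hat y^j=\theta^{j*}/\theta_{\max}$ for all $j\in\cH$.

For Case 1), $\theta_\infty=\theta_{\max}\phi_M(\hat Y)$. The claims about the limit follow from Lemma~\ref{lem:cascade}, applied to a subset of $\cH$ of size $N-f$. For $t\ge2D+2$, the index $k$ in use satisfies $t/4\le2^k\le t$. The finite-time bound then follows from \eqref{eq:cauchy} and $\Lip(\phi_M)\le C_1M$. For smaller $t$, it follows from $\|\phi_M\|\le1+C_1$.

For Case 2), the set $\Gamma=\bigcap_{|S|=N-f}\conv\hat Y_S$ is nonempty by Helly's theorem. Let $x$ be its point of least norm. By \eqref{eq:cauchy}, the set that defines $x_k$ contains $\Gamma$, so $\|x_k\|\le\|x\|$. Every cluster point of $\{x_k\}$ lies in $\Gamma$, and therefore equals $x$. On the event above, $\theta_{\max}x\in\cK_\cH$. \done

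{\bf Proof of Theorem~\ref{thm:zero}:}
Suppose that (a) and (b) hold. We use the sign-valued data from the proof of Theorem~\ref{thm:main}, with parameters $\pm u$, where $u$ is a coordinate vector. We will choose times $t_1,\ldots,t_N$ successively. Let $Q_k$ be the law of the execution in which every agent runs the algorithm, each agent $j\le k$ has parameter $-u$ before time $t_j$ and $u$ from then on, and the other agents always have parameter $-u$.

Modify $Q_k$ and $Q_{k-1}$ by giving the agents $j<k$ the parameter $u$ from time zero. Call the resulting laws $P_k$ and $P'_k$. The law $P'_k$, which is also defined for $k=N+1$, is an execution without an attack. The law $P_k$ is an execution in which only agent $k$ is malicious. Each modified observation changes the likelihood by a factor of at most $3$, so
\[
Q_k\le D_kP_k,\qquad Q_{k-1}\le D_kP'_k,\qquad D_k=3^{t_1+\cdots+t_{k-1}} .
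\]
In particular, under each $Q_k$ all agents have a common limit almost surely.

Let $g:\R^d\to[0,1]$ be Lipschitz, equal to zero on $-\sigma u+\frac\sigma2\B$ and equal to one on $\sigma u+\frac\sigma2\B$. Pick $i\ne k$. The output $\theta^i_{t_k}$ has the same law under $Q_k$ and $Q_{k-1}$. Applying (a) to $P_k$ and $P'_k$ gives
\[
\big|\E_{Q_k}[g(\theta_\infty)]-\E_{Q_{k-1}}[g(\theta_\infty)]\big|\le2\max\{1,\Lip(g)\}D_k\delta_{t_k}.
\]
Since $D_k$ does not depend on $t_k$, we can choose $t_k$ to make this less than $1/N$. On the other hand, (b) gives $\E_{Q_0}[g(\theta_\infty)]=0$, and (b) with $Q_N\le D_{N+1}P'_{N+1}$ gives $\E_{Q_N}[g(\theta_\infty)]=1$. This is a contradiction. \done

\end{document}
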